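\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The chain rule for {ReLU} networks -- a proof from continuity and finiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berner, Elbr\"achter, Grohs and Jentzen proved that formally applying the chain rule to a ReLU network gives the classical derivative almost everywhere. We give a one-paragraph proof. Freezing the activations produces finitely many affine maps, and at a point where these take distinct values, continuity prevents the network from switching between them. The proof uses neither Rademacher's theorem, nor differentiation on level sets, nor the geometry of activation regions, and it places the exceptional points in finitely many hyperplanes. The same reasoning gives the stability of the chain rule and the almost everywhere correctness of backpropagation. A separate short argument covers general activation functions.
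\end{abstract}

\section{Introduction}
Derivatives of ReLU networks are routinely computed by the chain rule, with the derivative of the activation function declared to be zero at the origin. This needs a justification, because the input of a neuron may vanish on a set of positive measure, and on that set the classical chain rule does not apply. Berner, Elbr\"achter, Grohs and Jentzen \cite[Thm.~III.1]{BEGJ} showed that the result is nevertheless correct almost everywhere, for every choice of weights and biases. The purpose of this note is to simplify the proof of their theorem.

We know of three earlier routes to it. The first is analytic. The proof in \cite{BEGJ}, followed more recently in \cite{DFGSV}, is an induction over the layers which imports two theorems: Lipschitz functions are differentiable almost everywhere (Rademacher), and their derivatives vanish almost everywhere on each level set \cite[Ch.~3]{EG}. The Murat--Trombetti chain rule \cite{MT}, applied to networks in \cite{Despres}, also rests on the level set theorem; see \cite[Thm.~2.13]{Traore}.
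The second route passes through the selection derivatives of Bolte and Pauwels \cite[Prop.~3]{BP} or the intensional derivatives of Lee, Yu, Rival and Yang \cite{LYRY}. These cover far more than ReLU networks. They require the set on which each branch of a function is selected to be described by analytic equations and inequalities, and this structure has to be carried through compositions.
The third and most elementary route is geometric. One shows, layer by layer, that the inputs with a given activation pattern form a convex polyhedral region \cite{Raghu,HR}, discards the boundaries of these regions, and differentiates in their interiors; compare \cite[Cor.~1]{PC}.

The proof below needs neither the two imported theorems nor any description of the sets on which a branch or pattern occurs, not even their measurability. Its only input from measure theory is that a hyperplane is a nullset. It combines two known ideas. That the formal chain rule differentiates a network with its branches frozen is the viewpoint of \cite{BP}. That a continuous selection of finitely many affine functions can switch only where two of them coincide is familiar from piecewise linear analysis \cite{Scholtes}. It is noted explicitly by Ovchinnikov \cite{Ovch}, and a similar continuity step appears, alongside the level set theorem, in \cite[Proof of Thm.~3.2]{Traore}. Our contribution is the observation that these two ideas already make up the whole proof. Both are verified within it.

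Section~II fixes notation. Section~III proves the theorem and recovers the chain rule and the stability lemma of \cite{BEGJ}. Sections~IV and~V, which the main proof does not use, treat other activation functions and derivatives with respect to the weights.

\section{Setting}
We keep the notation of \cite{BEGJ}. A neural network is a sequence $\Phi=((A_k,b_k))_{k=1}^L$ with arbitrary $A_k\in\R^{N_k\times N_{k-1}}$ and $b_k\in\R^{N_k}$. Put $d:=N_0$, $m:=N_L$, $W_k(z):=A_kz+b_k$, and
\begin{equation}\label{eq:real}
\cR_1\Phi:=W_1,\qquad \cR_{k+1}\Phi:=W_{k+1}\circ\ReLU\circ\,\cR_k\Phi,
\end{equation}
where $\ReLU$ applies $t\mapsto\max\{0,t\}$ to each coordinate. The realization of $\Phi$ is $\cR\Phi:=\cR_L\Phi\colon\R^d\to\R^m$. Being a composition of continuous maps, it is continuous.

Let $\Psi=((\tilde A_k,\tilde b_k))_{k=1}^{\tilde L}$ be a second network, with input dimension $m$. The network $\Psi\odot\Phi$ lists the layers of $\Phi$ and then those of $\Psi$, with the two layers at the junction merged into $(\tilde A_1A_L,\tilde A_1b_L+\tilde b_1)$. Its realization is $\cR\Psi\circ\cR\Phi$.

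Hyperplanes are always affine. Note that two distinct affine maps on $\R^d$ agree at most on a hyperplane: some component of their difference is a nonzero affine function, whose zero set is a hyperplane or empty.

\section{ReLU network derivative}
For $z\in\R^N$ let $H(z)$ be the diagonal matrix whose $i$-th diagonal entry is $1$ if $z_i>0$ and $0$ otherwise, so that
\begin{equation}\label{eq:id}
\ReLU(z)=H(z)\,z.
\end{equation}
With $H_k(x):=H(\cR_k\Phi(x))$, the network derivative of \cite{BEGJ} is
\begin{equation}\label{eq:der}
(\cD\Phi)(x):=A_L\,H_{L-1}(x)\,A_{L-1}\cdots H_1(x)\,A_1.
\end{equation}

\begin{theorem}\label{thm:main}
For every $x\in\R^d$ outside a finite union of hyperplanes, and thus for almost every $x$, the realization $\cR\Phi$ is differentiable at $x$ and
\begin{equation}\label{eq:main}
(D(\cR\Phi))(x)=(\cD\Phi)(x).
\end{equation}
\end{theorem}

\begin{proof}
Write $f:=\cR\Phi$. Freezing the activations at a point $x$ gives the affine map
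\begin{equation}\label{eq:frozen}
F_x:=W_L\circ H_{L-1}(x)\circ W_{L-1}\circ\dots\circ H_1(x)\circ W_1.
\end{equation}
Its linear part is $(\cD\Phi)(x)$, and $F_x(x)=f(x)$ by \eqref{eq:real} and \eqref{eq:id}. The matrices $H_k(x)$ have entries in $\{0,1\}$, so the set $\cF:=\{F_x\colon x\in\R^d\}$ is finite. Hence, outside finitely many hyperplanes, distinct members of $\cF$ take distinct values. Fix $x$ outside these hyperplanes. Every member of $\cF$ other than $F_x$ differs from $f$ at $x$ and therefore, by continuity and finiteness, at every point of a common neighborhood $U$ of $x$. For $y\in U$ the identity $F_y(y)=f(y)$ then forces $F_y=F_x$. Thus $f=F_x$ on $U$, which gives \eqref{eq:main}.
\end{proof}

Neurons with vanishing input need no separate treatment, because \eqref{eq:id} holds at the kink as well. If the derivative of $\max\{0,\cdot\}$ at the origin is declared to be some other number $c$, then \eqref{eq:id} remains true and the same proof applies, with entries in $\{0,1,c\}$.

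An exceptional set cannot be avoided. For the network which computes $x=\ReLU(x)-\ReLU(-x)$, the map $F_x$ is the identity if $x\neq0$, while $F_0=0$. These two maps agree only at the origin, and that is exactly where \eqref{eq:main} fails.

The chain rule for realizations now follows as in \cite{BEGJ}.

\begin{corollary}\label{cor:chain}
For every $x\in\R^d$ we have
\begin{equation}\label{eq:chain}
(\cD(\Psi\odot\Phi))(x)=(\cD\Psi)(\cR\Phi(x))\,(\cD\Phi)(x),
\end{equation}
and for almost every $x$ this matrix is $(D(\cR\Psi\circ\cR\Phi))(x)$.
\end{corollary}

\begin{proof}
The matrices $H_k$ of $\Psi\odot\Phi$ at $x$ are those of $\Phi$ at $x$, followed by those of $\Psi$ at $\cR\Phi(x)$. Inserting them into \eqref{eq:der} gives \eqref{eq:chain}. Now apply Theorem~\ref{thm:main} to $\Psi\odot\Phi$.
\end{proof}

The approximation results of \cite{BEGJ} also rely on a stability property \cite[Lem.~III.3]{BEGJ}, obtained there by a second induction with the level set theorem. It, too, can be read off from the frozen maps.

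\begin{lemma}\label{lem:stab}
For every $x\in\R^d$ outside a finite union of hyperplanes and all $y$ sufficiently close to $\cR\Phi(x)$,
\begin{equation}
\big[(\cD\Psi)(y)-(\cD\Psi)(\cR\Phi(x))\big]\,(\cD\Phi)(x)=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $g:=\cR\Psi$, and let $\cG=\{G_y\colon y\in\R^m\}$ be the finite set of frozen maps \eqref{eq:frozen} of $\Psi$. Outside finitely many hyperplanes, distinct maps of the form $G\circ F$ with $G\in\cG$ and $F\in\cF$ take distinct values. Fix $x$ outside these hyperplanes and put $z:=\cR\Phi(x)=F_x(x)$. Each $G\in\cG$ with $G(z)\neq g(z)$ differs from $g$ at all points near $z$, whereas $G_y(y)=g(y)$. For $y$ near $z$ we therefore have $G_y(z)=g(z)=G_z(z)$. So $G_y\circ F_x$ and $G_z\circ F_x$ agree at $x$, and by the choice of $x$ they are the same map. Comparing their linear parts proves the claim.
\end{proof}

\section{General Activation Functions}
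In \cite[Sec.~IV]{BEGJ} an extension is sketched to any locally Lipschitz activation function $\varrho\colon\R\to\R$ which is differentiable outside an at most countable set $S$. Let $\bar D\varrho$ equal $D\varrho$ on $\R\setminus S$ and $0$ on $S$. Replace $\ReLU$ in \eqref{eq:real} by $\varrho$, and use $H(z):=\diag(\bar D\varrho(z_1),\dots,\bar D\varrho(z_N))$ in \eqref{eq:der}.

A finite family of affine maps is no longer available, so here we follow the induction of \cite{BEGJ}. Rademacher's theorem can still be avoided, and the required fact about level sets follows from Fubini's theorem. The case distinction below is classical in one variable; see \cite{SV}.

\begin{theorem}
For such $\varrho$, the realization $\cR\Phi$ is differentiable and satisfies \eqref{eq:main} at almost every $x\in\R^d$.
\end{theorem}

\begin{proof}
Let $v\colon\R^d\to\R$ be continuous and almost everywhere differentiable. We claim that, for almost every $x$, the function $\varrho\circ v$ is differentiable at $x$ with
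\begin{equation}\label{eq:step}
(D(\varrho\circ v))(x)=(\bar D\varrho)(v(x))\,(Dv)(x).
\end{equation}
Let $v$ be differentiable at $x$. If $v(x)\notin S$, then \eqref{eq:step} is the classical chain rule. If $(Dv)(x)=0$, the local Lipschitz bound gives $\varrho(v(y))-\varrho(v(x))=o(\|y-x\|)$, so both sides of \eqref{eq:step} are zero. Every remaining such $x$ lies in one of the countably many sets
\begin{equation*}
E_{s,j}:=\{x\colon v(x)=s,\ \partial_jv(x)\text{ exists and is nonzero}\},
\end{equation*}
where $s\in S$ and $1\le j\le d$. These sets are Borel, since the continuity of $v$ allows us to test the limit defining $\partial_jv$ along rational increments. If $x\in E_{s,j}$, then $v(x+te_j)\neq s$ for all small $t\neq0$. Each line parallel to $e_j$ therefore meets $E_{s,j}$ in a discrete, hence countable, set. By Fubini's theorem $E_{s,j}$ is a nullset, which proves the claim.

We have $D(\cR_1\Phi)=A_1$. Applying the claim to the components of $\cR_k\Phi$, for $k=1,\dots,L-1$ in turn, shows that $D(\cR_{k+1}\Phi)$ exists and equals $A_{k+1}H_k\,D(\cR_k\Phi)$ almost everywhere. This is \eqref{eq:main}.
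\end{proof}

\section{Application to Backpropagation}
We return to the ReLU. The last section of \cite{BEGJ} suggests an analogue of Theorem~\ref{thm:main} for derivatives with respect to the weights. This has since been established in greater generality \cite{BP,LYRY}. The proof of Theorem~\ref{thm:main} gives it with polynomials in place of affine maps.

Fix the layer dimensions and a sample $x^*\in\R^d$. Collect the weights and biases in a vector $\theta\in\R^P$, and write $\Phi^\theta$ and $W_k^\theta$ for the corresponding network and its affine maps. Put $f(\theta):=\cR\Phi^\theta(x^*)$ and $H_k^\theta:=H(\cR_k\Phi^\theta(x^*))$, and define
\begin{equation*}
F_\theta(\eta):=\big(W_L^\eta\circ H_{L-1}^\theta\circ\dots\circ H_1^\theta\circ W_1^\eta\big)(x^*),\quad\eta\in\R^P.
\end{equation*}
At $\eta=\theta$ this computation has the same intermediate values as that of $f(\theta)$, by \eqref{eq:id}. Backpropagation applies the chain rule at these values with $H_k^\theta$ as the Jacobian of the $k$-th ReLU layer. Its output is therefore $(DF_\theta)(\theta)$.

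\begin{corollary}
For almost every $\theta\in\R^P$ the function $f$ is differentiable at $\theta$ and $(Df)(\theta)=(DF_\theta)(\theta)$.
\end{corollary}

\begin{proof}
The function $f$ is continuous, $F_\theta(\theta)=f(\theta)$, and the $F_\theta$ form a finite set of polynomial maps. The zero set of a nonzero real polynomial is a nullset, so at almost every $\theta$ distinct members of this set take distinct values. Near such a $\theta$, every member other than $F_\theta$ differs from $f$ at all points. Hence $f=F_\theta$ near $\theta$.
\end{proof}

\end{document}
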